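# The minimax rate for estimating the density of a mean-field FitzHugh–Nagumo model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ interacting FitzHugh–Nagumo neurons at a single time and estimate the density of their mean-field limit. The sub-Gaussian initial law and the six parameters are unknown. We first determine the sharp Fourier decay of this density, and deduce that the best even kernel estimator has squared $L^2$ error of order $(\log N)^{19/12}/N$. We then prove that the minimax rate is $(\log N)^{4/3+o(1)}/N$. Thus, in contrast with Gaussian mixtures, no even kernel is rate optimal, however it is selected from the data.

## 1. Introduction

### 1.1. Setting

Consider $N$ neurons with voltages $X^i_t$ and recovery variables $Y^i_t$, evolving by

$$
\begin{cases}
dX^i_t=\big(X^i_t-\tfrac13(X^i_t)^3-Y^i_t+I-\lambda(X^i_t-\bar X_t)\big)dt+\sigma\,dB^i_t,\\
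dY^i_t=(\bar cX^i_t+\bar a-\bar bY^i_t)\,dt.
\end{cases}\tag{1}
$$

Here $\bar X_t=N^{-1}\sum_iX^i_t$, the $B^i$ are independent Brownian motions, and the initial states are independent with law $\mu_0$. As $N\to\infty$, the empirical measure $\mu^N_t$ converges to the solution $\mu_t$ of a kinetic Fokker–Planck equation, see Bossy *et al.* [2] and Mischler *et al.* [13].

Fonte Sanchez and Hoffmann [5] estimate the parameters of (1) by moments. Extending Della Maestra and Hoffmann [4], they also construct an adaptive kernel estimator of $\mu_t$ for general kinetic systems. Its optimality is measured against Hölder balls. However, the densities that (1) can produce form a far smaller set, even when $\mu_0$ is unknown. This suggests a question.

*Given the network at one time $T>0$, how well can $\mu_T$ be estimated within the FitzHugh–Nagumo model, and does kernel smoothing achieve that accuracy?*

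### 1.2. Main results

The answer has three parts.

**1)** The Fourier transform of $\mu_T$ decays like $\exp(-c|k|^{4/3}-c|\xi|^{6/5})$ (Theorem 3). After weighting, the *difference* of two solutions is controlled by a smaller set of frequencies than this decay suggests (Theorem 4).

**2)** The best even kernel estimator has squared error of order $(\log N)^{19/12}/N$ (Theorem 5). The lower bound holds for every compactly supported $\mu_0$, even if the kernel is chosen knowing both the data and $\mu_T$.

**3)** The minimax squared error is $(\log N)^{4/3+o(1)}/N$, whether or not the parameters are known (Theorem 6).

For **1)**, Sobolev regularisation for this equation is proved in [13]. Morimoto and Xu [14] obtain ultra-analytic smoothing for kinetic Fokker–Planck equations with linear drift. We handle the cubic drift by continuing a shift of paths, of the kind used by Wang [17], to imaginary values.

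For **2)**, the link between the best deterministic kernel and the characteristic function goes back to Watson and Leadbetter [18]. To cover random kernels, we use the fact that an even kernel cannot correct the phase of the empirical characteristic function.

For **3)**, the closest results we know concern Gaussian location mixtures, that is, the heat equation with unknown initial law. There the rate is $(\log N)^{d/2}/N$ in dimension $d$, and a sinc kernel attains it (Ibragimov [6], Kim [7], Kim and Guntuboyina [8]). Their lower bounds use the explicit action of the heat semigroup on Hermite functions. Our equation is nonlinear and degenerate, and has no explicit solution.

Theorem 4 rests on an inverse Poincaré inequality, in the spirit of the backward uniqueness estimates of Bardos and Tartar [1]. Nickl and Titi [15] use such an inequality for the Navier–Stokes equations and obtain nearly parametric rates for band-limited initial data. We assume no regularity of the initial law. Our use of the two-constants theorem for parabolic equations follows an idea of Krein and Prozorovskaya [10].

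The exponents can be understood informally as follows. After conjugation, the voltage dynamics is governed by $-\partial_x^2+x^6$. Only energies up to $\log N$ remain above the sampling noise. These correspond to $|k|\lesssim(\log N)^{1/2}$ and $|x|\lesssim(\log N)^{1/6}$. The transport term $x\partial_y$ then allows $|\xi|\lesssim(\log N)^{5/6}$, and $\frac12+\frac56=\frac43$. A kernel must also resolve the envelope $e^{-cx^4}$ shared by all solutions. Its visible frequencies reach $(\log N)^{3/4}$, and $\frac34+\frac56=\frac{19}{12}$.

## 2. Main results

### 2.1. Model and assumptions

Fix $T>0$. We observe $(X^i_T,Y^i_T)_{i\le N}$, and write $\mathbb P^N$ for the law of (1). The target $\mu_T$ is the law at time $T$ of the McKean–Vlasov process $(X_t,Y_t)$, obtained by replacing $\bar X_t$ in (1) with $m(t)=\mathbb EX_t$.

**Assumption 1.** For some $\kappa\ge1$, the law $\mu_0$ belongs to $\mathcal M_\kappa=\{\mu:\int e^{|z|^2/\kappa}\mu(dz)\le2\}$.

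**Assumption 2.** The parameter $\vartheta=(I,\bar a,\bar b,\bar c,\lambda,\sigma)$ belongs to a compact set $\Theta\subset\mathbb R^6$ on which $\bar c>0$ and $\sigma>0$.

Neither $\lambda$ nor $T$ needs to be small. We write $\ell=\log N$, $\|\cdot\|$ for the $L^2$ norm, and $\mathcal F\mu(k,\xi)=\int e^{i(kx+\xi y)}\mu(dx,dy)$. Positive constants $c,C$ may change from line to line. In the upper bounds they are uniform over $\Theta\times\mathcal M_\kappa$.

### 2.2. Probabilistic results

**Theorem 3.** *Under Assumptions 1 and 2,*

$$|\mathcal F\mu_T(k,\xi)|\le C\exp\big(-c|k|^{4/3}-c|\xi|^{6/5}\big),\qquad(k,\xi)\in\mathbb R^2.$$

In particular $\mu_T$ has an entire density, also denoted $\mu_T$. The proof of Theorem 5 shows that neither exponent can be increased.

Given $\varepsilon>0$, let $\Pi_\Lambda$ be the Fourier projection onto $\{|k|\le\Lambda^{1/2+\varepsilon},\ |\xi|\le\Lambda^{5/6+\varepsilon}\}$.

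**Theorem 4.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there are weights $\mathsf w_\vartheta\ge1$, independent of $\mu_0$, with $\int\mathsf w_\vartheta^2\mu_T\le C$ and the following property. If $\mu,\tilde\mu$ are solutions with parameter $\vartheta$ and initial laws in $\mathcal M_\kappa$, then for $\Lambda\ge C$,*

$$\|\mathsf w_\vartheta(\mu_T-\tilde\mu_T)\|\le2\big\|\Pi_\Lambda\big(\mathsf w_\vartheta(\mu_T-\tilde\mu_T)\big)\big\|+e^{-c\Lambda}.$$

### 2.3. Statistical results

#### Kernel estimation

Let $K_N$ be the kernel whose Fourier transform is the indicator of $\{|k|\le A\ell^{3/4},\ |\xi|\le A\ell^{5/6}\}$. Define the random variable

$$\mathcal R_N=\inf\big\{\|K*\mu^N_T-\mu_T\|^2:\ K\in L^2(\mathbb R^2)\text{ real},\ K(-z)=K(z)\big\}.$$

**Theorem 5.** *Let Assumptions 1 and 2 hold.*

*(i) For $A$ large enough,*
$$\lim_{M\to\infty}\ \sup_{N\ge2}\ \sup_{\vartheta,\mu_0}\mathbb P^N\Big(\|K_N*\mu^N_T-\mu_T\|^2\ge M\frac{\ell^{19/12}}N\Big)=0.$$

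*(ii) For every $\vartheta$ and every compactly supported $\mu_0$,*
$$\lim_{\eta\to0}\ \limsup_{N\to\infty}\ \mathbb P^N\Big(\mathcal R_N\le\eta\,\frac{\ell^{19/12}}N\Big)=0.$$

Part (ii) covers every data-driven choice of an even kernel and of global bandwidths.

#### Minimax estimation

**Theorem 6.** *Let Assumptions 1 and 2 hold, and let $\varepsilon>0$.*

*(i) There is an estimator $\widehat\mu$, constructed from the data and $\Theta,\kappa,T,\varepsilon$, such that*
$$\sup_{\vartheta\in\Theta,\ \mu_0\in\mathcal M_\kappa}\mathbb P^N\Big(\|\widehat\mu-\mu_T\|^2\ge\frac{\ell^{4/3+\varepsilon}}N\Big)\longrightarrow0.$$

*(ii) For every fixed $\vartheta$ there is $\kappa_0(\vartheta,T)$ such that, for $\kappa\ge\kappa_0$,*
$$\inf_{\widehat\mu}\ \sup_{\mu_0\in\mathcal M_\kappa}\mathbb P^N\Big(\|\widehat\mu-\mu_T\|^2\ge\frac{\ell^{4/3-\varepsilon}}N\Big)\longrightarrow1.$$

The theorem identifies the exponent of the logarithm. It leaves open whether the remaining factor $\ell^{o(1)}$ is bounded. The estimator is of minimum distance type, and we make no claim about its computational cost.

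## 3. Proofs

### 3.1. Preparation for the proofs

#### A moving frame

Set $V_t=e^{\bar bt}Y_t-\bar a\int_0^te^{\bar bs}ds$ and $Z_t=(X_t,V_t)$. Then

$$dX_t=\big(g(X_t)-q(t)V_t+h(t)\big)dt+\sigma\,dB_t,\qquad dV_t=p(t)X_t\,dt,\tag{2}$$

where $g(x)=(1-\lambda)x-x^3/3$, $p(t)=\bar ce^{\bar bt}$, $q(t)=e^{-\bar bt}$, and

$$h=h_0+\lambda m,\qquad h_0(t)=I-\bar a\int_0^te^{-\bar bs}ds.$$

Let $\mathcal L_t$ be the generator of (2) and $\nu_t$ the law of $Z_t$. We have $\nu_0=\mu_0$, and $\nu_T$ differs from $\mu_T$ by an affine change of the second variable. The estimates below hold on any fixed bounded time interval, with any starting time.

#### Three standard facts

**(a)** The drift is one-sided Lipschitz. All the equations above are therefore well posed, and $|m|\le C$. Synchronous coupling and Gronwall's lemma, as in [2], give

$$\mathbb E_{\mathbb P^N}(\bar X_t-m(t))^2\le C/N,\qquad\mathcal W_1(\mu_T^{\vartheta},\mu_T^{\vartheta'})\le C|\vartheta-\vartheta'|,$$

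where $\mathcal W_1$ is the Wasserstein distance and $\mu_0$ is fixed. Likewise, replacing the input $h$ in (2) by $\tilde h$ changes $Z_t$ by at most $C\int_0^t|h-\tilde h|$.

**(b)** Let $\overline{\mathbb P}^N$ be the law of $N$ independent McKean–Vlasov processes. By Girsanov's theorem and (a), the relative entropy of $\mathbb P^N$ with respect to $\overline{\mathbb P}^N$ is

$$\frac{N\lambda^2}{2\sigma^2}\int_0^T\mathbb E_{\mathbb P^N}(\bar X_t-m(t))^2dt\le C.$$

Hence, for every event $\mathcal A$,

$$\mathbb P^N(\mathcal A)\le\frac{C}{\log\big(1/\overline{\mathbb P}^N(\mathcal A)\big)}.\tag{3}$$

It thus suffices to prove Theorems 5 and 6 for an independent sample from $\mu_T$. This change of measure is the strategy of [4, 5, 11].

**(c)** Let $S_{t,s}$ be the evolution of measures under (2), for a given continuous $h$. Suppose that $\rho\in C([s,t];L^1)$ solves $\partial_t\rho=\mathcal L_t^*\rho+r$ in distributions, and that $|\rho|+|r|$ has finite moments of all orders on $[s,t]\times\mathbb R^2$. Then

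$$\rho_t=S_{t,s}\rho_s+\int_s^tS_{t,s'}r_{s'}\,ds'.\tag{4}$$

This follows by testing against $\mathbb E[\varphi(Z_t)\mid Z_{s'}=z]$ with $\varphi\in C_c^\infty$. That function solves the backward equation and has polynomially bounded derivatives, see [3, Chapter 1].

#### Tail estimates

Put $\alpha_*=1/(6\sigma^2)$.

**Lemma 7.** *Fix $t_1>0$ and $\alpha/\alpha_*\in(0,1)$. For some $\beta>0$,*

$$\sup_{t_1\le t\le T}\mathbb Ee^{\alpha X_t^4+\beta V_t^2}\le C,\qquad\mathbb E\exp\Big(c\int_{t_1}^TX_t^6dt\Big)\le C.$$

*If $\mu_0$ has compact support, the second expectation is also finite for $t_1=0$.*

*Proof.* The scalar product of $z$ with the drift is at most $C(1+|z|^2)$. For $C_1$ large, $f=\exp(\kappa^{-1}e^{-C_1t}|z|^2)$ therefore satisfies $(\partial_t+\mathcal L_t)f\le Cf$. This gives

$$\sup_{t\le T}\mathbb Ee^{c|Z_t|^2}\le C.\tag{5}$$

For $0\le\gamma\le\alpha$, the coefficient of $x^6$ in $e^{-\gamma x^4}\mathcal L_te^{\gamma x^4}$ is $-8\sigma^2\gamma(\alpha_*-\gamma)$. By Young's inequality,

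$$\mathcal L_te^{\gamma x^4}\le\gamma\big(-2cx^6+C(1+v^2)\big)e^{\gamma x^4}.\tag{6}$$

Given $t\ge t_1$, take $\gamma(s)=\alpha(s/t)^3$, so that $\gamma'(s)x^4\le c\gamma(s)x^6+C$. The expression $-cx^6+C(1+v^2)$ is positive only when $x^4\le C(1+|v|^{4/3})$. Hence

$$(\partial_s+\mathcal L_s)e^{\gamma(s)x^4}\le Ce^{\gamma(s)x^4}+Ce^{C|v|^{4/3}}.$$

Localisation, (5) and Gronwall's lemma give $\mathbb Ee^{\alpha X_t^4}\le C$. Applying this with a slightly larger $\alpha$, and using Hölder's inequality, proves the first bound.

For constant $\gamma$, (6) shows that

$$\exp\Big(\gamma X_t^4+\gamma\int_{t_1}^t\big(2cX_s^6-C(1+V_s^2)\big)ds\Big)$$

is a supermartingale. Take $\gamma$ small. The Cauchy–Schwarz and Jensen inequalities, with (5), give the second bound. For compactly supported $\mu_0$, this argument can start at time $0$. ∎

#### The conjugated equation

For $\alpha,\beta>0$, set

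$$W=\tfrac12(\alpha x^4+\beta v^2),\qquad D_x=\partial_x-2\alpha x^3,\qquad D_v=\partial_v-\beta v.$$

In terms of $u=e^W\nu$, the equation $\partial_t\nu=\mathcal L_t^*\nu$ reads

$$\partial_tu=-Hu+(qv-h)D_xu-pxD_vu,\tag{7}$$

where $Hu=-\frac{\sigma^2}2D_x^2u+D_x(gu)$. Explicitly,

$$H=-\tfrac{\sigma^2}2\partial_x^2+\big(2\sigma^2(\alpha-\alpha_*)x^3+(1-\lambda)x\big)\partial_x+2\sigma^2\alpha(2\alpha_*-\alpha)x^6+P(x),$$

with $P$ a polynomial of degree at most $4$.

We let $H$ act on $\mathcal H=L^2(\mathbb R_x;\mathcal Y)$, where $\mathcal Y$ is a complex Hilbert space. Unless stated otherwise, $\mathcal Y=L^2(\mathbb R_v)$. For $\Lambda\ge1$, define

$$Q(u)=\|\partial_xu\|^2+\|x^3u\|^2+\|u\|^2,\qquad Q_\Lambda(u)=Q(u)+\Lambda\|u\|^2,$$

and let $\mathcal V$ be the domain of $Q$.

Fix $\phi\in(\pi/4,\pi/2)$ and set $\Sigma=\{|\arg z|<\phi\}$. If $\alpha/\alpha_*$ is close enough to $1$, on either side, then

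$$\operatorname{Re}\big(e^{i\phi'}\langle Hu,u\rangle\big)\ge cQ(u)-C\|u\|^2,\qquad|\phi'|\le\phi.\tag{8}$$

Indeed, the term $x^3\partial_x$ contributes at most $C|\alpha-\alpha_*|Q(u)$, while $x\partial_x$ and $P$ are of lower order. We always choose $\alpha$ so that (8) holds.

Let $\Omega\subset\mathbb C$ be a bounded convex open neighbourhood of $[t_0,T]$, symmetric about the real axis. Call a holomorphic family $A(t):\mathcal V\to\mathcal V'$, $t\in\Omega$, *$\Lambda$-admissible* if, for $|\phi'|\le\phi$,

$$|\langle A(t)u,w\rangle|\le CQ_\Lambda(u)^{1/2}Q_\Lambda(w)^{1/2},\qquad\operatorname{Re}\big(e^{i\phi'}\langle A(t)u,u\rangle\big)\ge cQ(u)-C\Lambda\|u\|^2.$$

The basic example is

$$A(t)=H-(q\mathsf v-h)D_x+px\,\mathsf d,\qquad\|\mathsf v\|\le C\Lambda^{1/2},\quad\|\mathsf d\|\le C\Lambda^{5/6},\tag{9}$$

where $\mathsf v,\mathsf d$ are operators on $\mathcal Y$, and $h$ is bounded and holomorphic on $\Omega$. To check this, note that Hölder's inequality gives

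$$\|xu\|\le Q(u)^{1/6}\|u\|^{2/3}.\tag{10}$$

Hence $\|(A-H)u\|\le C\Lambda^{1/2}Q_\Lambda(u)^{1/2}$, and admissibility follows from (8).

**Lemma 8.** *Let $A$ be $\Lambda$-admissible, and consider solutions of $u'=-Au$ on $[t_0,T]$. The following hold with constants independent of $\Lambda$ and $\mathcal Y$.*

*(i) For fixed $t_1>t_0$, we have $Q(u(t))\le e^{C\Lambda}\|u(t_0)\|^2$ on $[t_1,T]$.*

*(ii) For fixed $c_1>0$,*
$$Q(u(T))^{1/2}\le C\Lambda^{1-\phi/\pi}\big(\|u(T)\|+e^{-c_1\Lambda}\|u(t_0)\|\big).$$

*(iii) Fix $\eta>0$. If $\|f\|\le1$ and $Q(f)\le C\Lambda$, some solution satisfies*
$$\|u(T)-f\|\le\eta,\qquad\|u(t_0)\|\le\exp\big(C\Lambda^{\pi/(2\phi)}\big).$$

*Proof.* We first recall the classical holomorphic extension, see [9]. For $z\in\Sigma$ with $t_0+z\in\Omega$, consider

$$w'(s)=-zA(t_0+sz)w(s),\qquad w(0)=u(t_0),\qquad 0\le s\le1.$$

By Lions' theorem for coercive forms, $w\mapsto(w'+zAw,w(0))$ is an isomorphism from $L^2(\mathcal V)\cap H^1(\mathcal V')$ onto $L^2(\mathcal V')\times\mathcal H$. It depends holomorphically on $z$. Thus $u(t_0+z):=w(1)$ is a holomorphic extension of $u$, and the energy inequality gives

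$$\|u(t_0+z)\|\le e^{C\Lambda|z|}\|u(t_0)\|.\tag{11}$$

The same holds from any later real starting time. For real $t>t_0$, coercivity gives

$$Q(u(t))\le C\|u'(t)\|\,\|u(t)\|+C\Lambda\|u(t)\|^2,\tag{12}$$

first almost everywhere, and then everywhere by lower semicontinuity.

(i) Combine (11), Cauchy's estimate and (12).

(ii) Let $a=\|u(T)\|+e^{-c_1\Lambda}\|u(t_0)\|$. On a fixed small disc around $0$, set

$$G(z)=a^{-1}e^{-C_2\Lambda z}u(T+z).$$

For $C_2$ large, (11) gives $\|G\|\le1$ on the part of the disc in $\overline\Sigma$, and $\|G\|\le e^{C\Lambda}$ on the whole disc. The complementary sector has opening $2\pi-2\phi$. The harmonic measure of its arc, seen from $z$, is therefore at most $C|z|^{\pi/(2\pi-2\phi)}$. Since $\log\|G\|$ is subharmonic,

$$\log\|G(z)\|\le C\Lambda|z|^{\pi/(2\pi-2\phi)}.$$

Cauchy's estimate on a circle of radius $c\Lambda^{-(2-2\phi/\pi)}$ gives $\|u'(T)\|\le C\Lambda^{2-2\phi/\pi}a$. Now apply (12).

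(iii) Let $S$ be the map $u(t_0)\mapsto u(T)$, and let $R=\exp(C_3\Lambda^{\pi/(2\phi)})$. The set $\{Su+e:\|u\|\le R,\ \|e\|\le\eta\}$ is closed and convex. By the Hahn–Banach theorem, it suffices to prove

$$|\langle f,w_0\rangle|\le R\|S^*w_0\|+\eta\qquad\text{whenever }\|w_0\|=1.$$

We may assume $\|S^*w_0\|\le1/R$. Let $w$ solve $w'(s)=-A(T-\bar s)^*w(s)$ with $w(0)=w_0$. This family is admissible, and $w(T-t_0)=S^*w_0$.

By (11), $e^{-C_2\Lambda s}w(s)$ has norm at most $1$ on $(T-\Omega)\cap\Sigma$. It has norm at most $1/R$ on a fixed interior segment $[T-t_0,T-t_0+\delta]$. The harmonic measure of this segment is a positive harmonic function on a small sector at $0$. After the map $s\mapsto s^{\pi/(2\phi)}$, Harnack's inequality bounds it below by $cs^{\pi/(2\phi)}$ for small real $s>0$. The two-constants theorem yields

$$\|w(s)\|\le e^{C_2\Lambda s}R^{-cs^{\pi/(2\phi)}}.$$

For $s\le1/\Lambda$, the energy inequality gives $\int_0^sQ_\Lambda(w)\le C$. Consequently

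$$|\langle f,w(s)-w_0\rangle|\le C(s\Lambda)^{1/2}.$$

Take $s=\eta'/\Lambda$, with $\eta'$ so small that this is at most $\eta/2$. Then take $C_3$ so large that $\|w(s)\|\le\eta/2$. ∎

### 3.2. Proof of Theorem 3

We prove the bound for $\nu_t$, uniformly in $t\in[t_1,T]$, for any fixed $t_1>0$.

*Step 1) An imaginary shift.* Put $t_0=t_1/2$. Let $\chi_1$ be a real Lipschitz function on $[t_0,t]$ with $\chi_1(t_0)=0$. Set $\chi_2(s)=\int_{t_0}^sp\chi_1$ and $\chi=(\chi_1,\chi_2)$. For real $\zeta$, the process $Z+\zeta\chi$ solves (2) with $dB$ replaced by $dB+\gamma_\zeta ds$, where

$$\sigma\gamma_\zeta=\zeta\chi_1'+g(X)-g(X+\zeta\chi_1)+\zeta q\chi_2.$$

For complex $\zeta$ and any $\delta>0$, Young's inequality gives

$$\int_{t_0}^t|\gamma_\zeta|^2\le\delta\int_{t_0}^tX^6+C_\delta\int_{t_0}^t\big(1+|\zeta\chi_1'|^2+|\zeta\chi_1|^6\big).\tag{13}$$

Let $R_\zeta=\exp(-\int\gamma_\zeta dB-\frac12\int\gamma_\zeta^2)$. Novikov's condition holds by (13) and Lemma 7. So, for real $\zeta$ and $\omega\in\mathbb R^2$,

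$$\mathcal F\nu_t(\omega)=e^{i\zeta\omega\cdot\chi(t)}\,\mathbb E\big[e^{i\omega\cdot Z_t}R_\zeta\big].$$

The function $\zeta\mapsto R_\zeta$ is entire, and the Cauchy–Schwarz inequality gives $\mathbb E|R_\zeta|\le(\mathbb E\exp\int|\gamma_\zeta|^2)^{1/2}$. This is locally bounded in $\zeta$, so the identity extends to $\mathbb C$. Taking $\zeta=i$,

$$|\mathcal F\nu_t(k,\xi)|\le C\exp\Big(-k\chi_1(t)-\xi\chi_2(t)+C\int_{t_0}^t\big(\chi_1'^2+\chi_1^6\big)\Big).$$

*Step 2) Two choices of shift.* First take $\chi_1(s)=a(s-t_0)(t-s)$, with $a=c\operatorname{sgn}(\xi)|\xi|^{1/5}$ and $c$ small. Then $\chi_1(t)=0$, the ratio $\chi_2(t)/a$ is bounded below, and the integral is at most $C(1+a^6)$. This gives the bound $Ce^{-c|\xi|^{6/5}}$.

Next, for large $|k|$, take $\chi_1(s)=a(1-a^2(t-s))_+$, with $a=c\operatorname{sgn}(k)|k|^{1/3}$. The integral is at most $2a^4$, and $|\chi_2(t)|\le C$. This gives the bound $Ce^{-c|k|^{4/3}+C|\xi|}$, which is trivial for bounded $k$.

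The geometric mean of the two bounds proves the theorem. ∎

### 3.3. Proof of Theorem 4

Choose $\phi$ with $1-\phi/\pi<\frac12+\varepsilon$. Choose $\alpha<\alpha_*$ satisfying (8). Finally, choose $\beta>0$ so that Lemma 7 holds with slightly larger values of $\alpha$ and $\beta$. The weight $\mathsf w_\vartheta$ is $e^W$, expressed in the variables $(x,y)$ at time $T$. Write $u(t)=e^W\nu_t$.

**Lemma 9.** *The functions $u(t)$, $t\in[t_1,T]$, are bounded in the Schwartz space. If $\mathsf P$ is a product, in any order, of $j$ factors $v$ and $l$ factors $\partial_v$, then*

$$\|\mathsf Pu(t)\|\le C^{j+l+1}j!^{1/2}\,l!^{5/6}.$$

*Proof.* Section 3.2 and Lemma 7 give

$$\|\partial_v^b\nu_t\|_\infty\le C^{b+1}b!^{5/6},\qquad\int|v|^ae^{2W}\nu_t\le C^{a+1}a!^{1/2}.$$

All derivatives of $\nu_t$ are bounded. Interpolating on unit balls between these bounds and the $L^1$ bound of Lemma 7 shows that each derivative is $O(e^{-3W/2})$. This proves the first claim.

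Integration by parts gives $\|\mathsf Pu\|^2=|\int e^{2W}\nu_t\,\widetilde{\mathsf P}\nu_t|$, where $\widetilde{\mathsf P}$ has $2j$ factors $v$ and $2l$ factors $\partial_v+\beta v$. Expand, and move all derivatives to the right. The terms involving $r$ commutators have the form $v^a\partial_v^b$, with $a+b+2r=2j+2l$ and $b\le2l$. Their coefficients sum to at most $C^{j+l}r!$. The second claim follows from

$$r!\,a!^{1/2}b!^{5/6}\le(2j+2l)!^{1/2}(2l)!^{1/3}\le C^{j+l}j!\,l!^{5/3}.\qquad∎$$

**Lemma 10.** *The functions $t\mapsto u(t)\in\mathcal H$ and $h$ extend holomorphically to a fixed complex neighbourhood of $[t_1,T]$, on which $\|u\|+|h|\le C$.*

*Proof.* By (8), $H$ is sectorial with form domain $\mathcal V$. Thus $Q(e^{-\bar zH^*}f)\le C|z|^{-1}\|f\|^2$ for $|\arg z|\le\pi/4$ and $|z|\le1$. Duality and (10) give

$$\|e^{-zH}\|\le C,\qquad\|e^{-zH}D_x\|\le C|z|^{-1/2},\qquad\|e^{-zH}x\|\le C|z|^{-1/6}.\tag{14}$$

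Fix $t_0\in[t_1/2,T]$ and let $\Gamma=\{|\arg z|<\pi/4,\ |z|<\delta\}$. Let $\tilde h$ be holomorphic on $t_0+\Gamma$, continuous on its closure, real at real times, and bounded by $M$. Define $u_0(z)=e^{-zH}u(t_0)$ and

$$u_{n+1}(z)=\int_0^ze^{-(z-s)H}\big[(qv-\tilde h)D_x-pxD_v\big]u_n(s)\,ds,$$

with coefficients evaluated at $t_0+s$.

Operators in $x$ commute with operators in $v$. So $u_n$ is a sum of $4^n$ iterated integrals, each applied to some $\mathsf Pu(t_0)$. Suppose $\mathsf P$ contains $l$ derivatives. Each derivative is accompanied by a factor $x$, and $\mathsf P$ has at most $n-l$ factors $v$. By (14), Lemma 9 and the Beta integral, this term is bounded by

$$C_0C_M^n\,\frac{|z|^e}{e!}\,(n-l)!^{1/2}\,l!^{5/6},\qquad e=\frac{n-l}2+\frac{5l}6.$$

Here $e!$ is defined by the Gamma function, and $C_0$ does not depend on $M$. By Stirling's formula the factorials cancel up to $C^n$. Enlarging $C_M$, we obtain

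$$\|u_n(z)\|\le C_0(C_M\delta^{1/2})^n.$$

For small $\delta$, the sum $u^{\tilde h}=\sum_nu_n$ is therefore holomorphic and bounded by $2C_0$. The same estimates show that it is Lipschitz in $\tilde h$, with constant $C_M'\delta^{1/2}$.

The functional $\mathfrak m(u)=\int xe^{-W}u$ is bounded on $\mathcal H$. Choose $M$ large and then $\delta$ small. The map $\tilde h\mapsto h_0+\lambda\mathfrak m(u^{\tilde h})$ is then a contraction of the set of inputs above. At real times, $u^{\tilde h}$ solves (7) with input $\tilde h$ in distributions. By (4) and uniqueness for the McKean–Vlasov equation, the fixed point extends $h$, and the corresponding series extends $u$.

These extensions agree on overlaps, and the sectors $t_0+\Gamma$ cover a fixed neighbourhood of $[t_1,T]$. ∎

We now prove the theorem.

*Step 1) Truncation.* Let $u,\tilde u$ correspond to the two solutions, and put $w=u-\tilde u$. Then

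$$w'=-Hw+(qv-h)D_xw-pxD_vw-\lambda\mathfrak m(w)D_x\tilde u.$$

Set $\mathsf v=v\mathbf 1_{|v|\le\Lambda^{1/2}}$ and $\mathsf d=\partial_v\mathbf 1_{|\xi|\le\Lambda^{5/6}}-\beta\mathsf v$, where the second indicator is a Fourier multiplier. Apply Lemma 9 with $j$ or $l$ equal to $\lfloor c\Lambda\rfloor+1$. For some $c_1>0$, it gives

$$\|(v-\mathsf v)w\|+\|(D_v-\mathsf d)w\|+\|\mathbf 1_{|\xi|>\Lambda^{5/6}}w\|\le Ce^{-2c_1\Lambda}\quad\text{on }[T/2,T].\tag{15}$$

Let $A(t)$ be the operator (9) plus the rank-one operator $\lambda\mathfrak m(\cdot)D_x\tilde u(t)$. By Lemma 10, the latter is holomorphic and uniformly bounded from $\mathcal H$ to $\mathcal V'$. Hence $A$ is $\Lambda$-admissible. By (15),

$$w'=-Aw+r,\qquad\|r\|_{\mathcal V'}\le Ce^{-2c_1\Lambda}.$$

Let $w_\Lambda$ solve $w_\Lambda'=-Aw_\Lambda$ with $w_\Lambda(t_0)=w(t_0)$. Fix $t_0$ close enough to $T$, independently of $\Lambda$. The energy inequality gives

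$$\|w(T)-w_\Lambda(T)\|\le Ce^{C\Lambda(T-t_0)-2c_1\Lambda}\le Ce^{-c_1\Lambda}.$$

*Step 2) Conclusion.* Since $\|w(t_0)\|\le C$, Lemma 8(ii) gives

$$\|\partial_xw_\Lambda(T)\|\le C\Lambda^{1-\phi/\pi}\big(\|w(T)\|+e^{-c_1\Lambda}\big).$$

By the choice of $\phi$, for large $\Lambda$,

$$\|\mathbf 1_{|k|>\Lambda^{1/2+\varepsilon}}w(T)\|\le\tfrac12\|w(T)\|+Ce^{-c_1\Lambda}.$$

Together with (15), this is the required inequality in the variables $(x,v)$. Returning to $(x,y)$ rescales $\xi$ by a constant, which the factor $\Lambda^\varepsilon$ absorbs. ∎

### 3.4. Proof of Theorem 5

By (3), we work with an independent sample.

*Step 1) Upper bound.* By Plancherel's identity, the integrated variance of $K_N*\mu^N_T$ is at most $CA^2\ell^{19/12}/N$. By Theorem 3, its squared bias is at most $C/N$ for large $A$. Markov's inequality proves (i).

*Step 2) Many frequencies exceed the noise.* Let $\mu_0$ have compact support. Then $|V_T|^6\le C(1+\int_0^TX^6)$, so Lemma 7 gives $\mathbb Ee^{c(X_T^4+Y_T^6)}<\infty$. Hence $F=\mathcal F\mu_T$ is entire, and

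$$|F(k,\xi)|\le C\exp\big(C|k|^{4/3}+C|\xi|^{6/5}\big)\quad\text{on }\mathbb C^2.$$

We use the minimum modulus theorem [12, Chapter I, Theorem 11] in the following form. If $f$ is holomorphic on $|r|\le2e$, with $f(0)=1$ and $|f|\le M$, then $|f|\ge M^{-C}$ on the unit disc, outside discs of total radius at most $1/8$. The constant $C$ is absolute.

Apply this to $r\mapsto F(r\Lambda^{3/4}\cos s,\ r\Lambda^{5/6}\sin s)$, with $\Lambda=c\ell$ and $c$ small. For each $s$, we get $|F|\ge N^{-1/4}$ on a set of $r\in[1/2,1]$ of length at least $1/4$. Integrating in polar coordinates produces sets $\mathcal S_N\subset\mathbb R^2$ with

$$|\mathcal S_N|\ge c\ell^{19/12},\qquad\inf_{\mathcal S_N}|F|\ge N^{-1/4},\qquad\inf_{\omega\in\mathcal S_N}|\omega|\to\infty.$$

*Step 3) The phase error.* Put $F_N=\mathcal F\mu^N_T$ and fix $\omega\in\mathcal S_N$. If $K$ is real and even, then $\mathcal FK$ is real. Therefore

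$$|F_N|\,|\mathcal FK\,F_N-F|\ge|\operatorname{Im}(\overline FF_N)|=|F|\,|\Delta_N|,$$

where

$$\Delta_N=\frac1N\sum_{i=1}^N\sin\big(\omega\cdot(X_T^i,Y_T^i)-\arg F(\omega)\big).$$

The summands are bounded and centred. Their variance is at least $\frac12(1-|F(2\omega)|)\ge\frac14$ for large $N$. By the Berry–Esseen theorem, $|\Delta_N|\le2\eta/\sqrt N$ has probability at most $C(\eta+N^{-1/2})$. By Chebyshev's inequality, $|F_N|>2|F|$ has probability at most $N^{-1/2}$.

Apply Markov's inequality to the measure of the set of $\omega\in\mathcal S_N$ where one of these events occurs. With probability at least $1-C(\eta+N^{-1/2})$, neither occurs on at least half of $\mathcal S_N$. On that half, $|\mathcal FK\,F_N-F|\ge\eta/\sqrt N$ for all $K$ simultaneously. Plancherel's identity gives $\mathcal R_N\ge c\eta^2\ell^{19/12}/N$, which proves (ii). ∎

### 3.5. Proof of Theorem 6

Again we work with an independent sample. Since $\varepsilon$ is arbitrary, it suffices to obtain the exponents $\frac43\pm5\varepsilon$ for small $\varepsilon$.

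#### The upper bound

*Step 1) Known parameter.* Let $\mu',\mu''$ be the empirical measures of the two halves of the sample. Put $\Lambda=\ell^{1+\varepsilon}$ and $r_N=\ell^{4/3+4\varepsilon}/N$.

For each $\vartheta$, fix a countable subset of $\{\mu_T^{\vartheta,\mu_0}:\mu_0\in\mathcal M_\kappa\}$ that is dense for the norm $\|\mathsf w_\vartheta\,\cdot\|$. Let $\widehat\mu_\vartheta$ be its first element that minimises

$$f\mapsto\|\Pi_\Lambda(\mathsf w_\vartheta(f-\mu'))\|$$

up to $1/N$. For the true $\vartheta$, Theorem 4 and the triangle inequality give, for large $N$,

$$\|\widehat\mu_\vartheta-\mu_T\|\le4\|\Pi_\Lambda(\mathsf w_\vartheta(\mu'-\mu_T))\|+3/N.$$

By Plancherel's identity,

$$\mathbb E\|\Pi_\Lambda(\mathsf w_\vartheta(\mu'-\mu_T))\|^2\le\frac{C\Lambda^{4/3+2\varepsilon}}N\int\mathsf w_\vartheta^2\mu_T=o(r_N).$$

Thus $\|\widehat\mu_\vartheta-\mu_T\|^2\le r_N$ with probability tending to $1$, uniformly.

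*Step 2) Unknown parameter.* The densities $\mu_T$ have uniformly bounded gradients and second moments. Mollification and fact (a) give $\|\mu_T^\vartheta-\mu_T^{\vartheta'}\|_\infty\le C|\vartheta-\vartheta'|^{1/4}$. Truncation to a ball then gives

$$\|\mu_T^\vartheta-\mu_T^{\vartheta'}\|_{L^1}\le C|\vartheta-\vartheta'|^{1/8}.$$

Let $\Theta_N\subset\Theta$ be an $N^{-16}$-net with at most $CN^{96}$ points. Moving $\vartheta$ to the net changes the law of the sample by $O(1/N)$ in total variation, and the target by $O(1/N)$ in $L^2$. We may therefore assume $\vartheta\in\Theta_N$.

Let $\widehat\mu$ minimise $J(f)=\|f\|^2-2\int f\,d\mu''$ over $\{\widehat\mu_{\vartheta'}:\vartheta'\in\Theta_N\}$. Condition on the first half of the sample, and suppose that $f_*=\widehat\mu_\vartheta$ satisfies $\|f_*-\mu_T\|^2\le r_N$. For any candidate $f$,

$$J(f)-J(f_*)=\|f-\mu_T\|^2-\|f_*-\mu_T\|^2-2\int(f-f_*)\,d(\mu''-\mu_T).$$

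Suppose $\|f-\mu_T\|^2\ge2r_N$. Then $f-f_*$ is bounded by $C$, and its variance under $\mu_T$ is at most $C\|f-\mu_T\|^2$. By Bernstein's inequality, $J(f)\le J(f_*)$ has probability at most $e^{-cNr_N}$. Since $N^{96}e^{-cNr_N}\to0$, a union bound proves (i).

#### The lower bound

Fix $\vartheta$ and put $\Lambda=\ell^{1-\varepsilon}$, with $\varepsilon<1/8$. Choose $\phi$ with $(1-\varepsilon)\pi/(2\phi)<1$. Then

$$\exp\big(C\Lambda^{\pi/(2\phi)}\big)=N^{o(1)},\qquad\Lambda^{4/3}/\ell\to\infty.\tag{16}$$

This time, choose $\alpha>\alpha_*$ satisfying (8).

*Step 1) A reference solution.* Let $\nu^*$ solve the nonlinear equation (2), started from the standard Gaussian law at time $-1$. By (5), there is $\kappa_0(\vartheta,T)$ such that $\int e^{|z|^2/\kappa}\nu_0^*\le3/2$ for $\kappa\ge\kappa_0$. From now on, $h$, $m$, $\mathcal L_t$ and $S_{t,s}$ refer to this solution. By Lemma 10, $h$ is bounded and holomorphic near $[-1/2,T]$.

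Take $\gamma<1$ with $\gamma\alpha>\alpha_*$, and consider

$$\underline\nu_t=\exp\big(-\gamma\alpha x^4-b(t)v^2-C_5(t+1)\big),\qquad b(t)=1+C_4(t+1).$$

The coefficient of $x^6$ in $(\mathcal L_t^*-\partial_t)\underline\nu/\underline\nu$ is $8\sigma^2\gamma\alpha(\gamma\alpha-\alpha_*)>0$. The mixed terms are $-4\gamma\alpha qx^3v$ and $2bpxv$. Young's inequality gives

$$\frac{(\mathcal L_t^*-\partial_t)\underline\nu}{\underline\nu}\ge cx^6-C(1+v^2)-Cb(t)^2x^2+C_4v^2+C_5.$$

This is nonnegative if we choose $C_4$, and then $C_5$, large enough. Since $\nu^*_{-1}\ge c\underline\nu_{-1}$, (4) gives $\nu^*_t\ge c\underline\nu_t$. Choose $\beta\ge4$ with $\gamma\beta\ge b(T)$. With the resulting weight $W$,

$$\nu_t^*\ge ce^{-2\gamma W},\qquad0\le t\le T.\tag{17}$$

*Step 2) A Galerkin equation.* Let $\mathsf h_j$ be the normalised Hermite functions. Set

$$n=\lceil\Lambda^{4/3}\rceil,\qquad\xi_0=10\Lambda^{5/6},\qquad e_j(v)=\Lambda^{1/12}e^{i\xi_0v}\,\mathsf h_j(\Lambda^{1/6}v).$$

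Let $\mathcal Y$ be the span of $e_0,\dots,e_{2n}$, with squared norm $\sum_je^{2(j-n)_+}|a_j|^2$ for the element $\sum_ja_je_j$. This norm dominates the $L^2$ norm.

In the basis $(e_j)$, the operators $v$ and $D_v$ are tridiagonal. For $j\le2n+1$, their entries are $O(\Lambda^{1/2})$ and $O(\Lambda^{5/6})$ respectively. Adjacent weights have bounded ratio, so their compressions $\mathsf v,\mathsf d$ to $\mathcal Y$ satisfy (9). Let $A$ be the resulting admissible family, with $t_0=-1/2$.

The modulation by $\xi_0$ will hide our perturbations from the mean field. Mehler's formula $\sum_j2^{-j}\mathsf h_j(s)^2=(3\pi/4)^{-1/2}e^{-s^2/3}$ gives $|\mathsf h_j(s)|\le2^{j/2}e^{-s^2/6}$. Hermite functions are eigenfunctions of the Fourier transform. Hence, for $j\le2n$,

$$|\mathcal Fe_j(\xi)|\le C2^ne^{-4\Lambda^{4/3}}\quad\text{when }|\xi|\le\xi_0/2.$$

On the complementary set, the Fourier transform of $e^{-\beta v^2/2}$ has $L^2$ norm at most $Ce^{-c\Lambda^{5/3}}$. By Plancherel's identity,

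$$\Big|\int e^{-\beta v^2/2}e_j(v)\,dv\Big|\le Ce^{-n},\qquad j\le2n.\tag{18}$$

*Step 3) Prescribing the final state.* Let $\mathcal G$ be the real span of the functions

$$\sin(\pi jx)\sin(\pi lv)\mathbf 1_{[0,1]^2}(x,v),\qquad1\le j\le\Lambda^{1/2},\quad1\le l\le\Lambda^{5/6-\varepsilon}.$$

Its dimension is $d\asymp\Lambda^{4/3-\varepsilon}$. Take $\psi\in\mathcal G$ with $\|\psi\|\le1$. All estimates below are uniform in $\psi$.

Let $f$ be the projection, in the variable $v$, of $e^{i\xi_0v}\psi$ onto $e_0,\dots,e_n$. Then $\|f\|\le1$ and $Q(f)\le C\Lambda$. Since $\mathsf h_j$ has eigenvalue $2j+1$ for the harmonic oscillator,

$$\|f-e^{i\xi_0v}\psi\|^2\le\frac{\Lambda^{-1/3}\|\partial_v\psi\|^2+\Lambda^{1/3}\|v\psi\|^2}{2n}=o(1).$$

Fix a small $\eta>0$. By Lemma 8(iii), Lemma 8(i) and (16), there is a solution $U=\sum_jU_j(t,x)e_j(v)$ of $U'=-AU$ with

$$\|U(T)-e^{i\xi_0v}\psi\|_{L^2}\le2\eta,\qquad\sup_{0\le t\le T}\sum_je^{2(j-n)_+}Q(U_j(t))\le N^{o(1)}.\tag{19}$$

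The embedding $H^1(\mathbb R)\subset L^\infty$ and the bound $|e_j|\le\Lambda^{1/12}$ give $\|U(t)\|_\infty\le N^{o(1)}$ on $[0,T]$.

The function $U$ solves the full equation (7) up to a residual in the direction $e_{2n+1}$. This residual involves only $D_xU_{2n}$ and $xU_{2n}$, with coefficients $O(\Lambda)$. By (19), its $L^2$ norm is at most $N^{o(1)}e^{-n}$.

*Step 4) Solutions of the nonlinear equation.* Define

$$\tau^2=\frac d{N\log\ell},\qquad\delta_t=\tau e^{-W}\operatorname{Re}U(t).$$

Call a number *negligible* if it is $O(N^{-1-c})$ for some $c>0$. Call a function $\rho$ negligible if $\int(1+|z|)|\rho|$ is. The operators $S_{t,s}$ preserve this property.

Equation (7) has real coefficients at real times. So (4) and (16) show that $\delta_t-S_{t,0}\delta_0$ is negligible. By (18), the numbers $\int\delta_t$ and $\int x\delta_t$ are negligible too.

Choose $r>2$ with $r>2\gamma(r-1)$, which is possible because $\gamma<1$. By (17),

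$$(\nu_0^*+\delta_0)_-\le|\delta_0|^r(\nu_0^*)^{1-r}\le N^{-r/2+o(1)}e^{-cW}.$$

This negative part is negligible. Let $\mu_0^\psi$ be $(\nu_0^*+\delta_0)_+$, normalised to have mass $1$. Since $|\delta_0|\le o(1)e^{-W}$ and $\beta\ge4$, we have $\mu_0^\psi\in\mathcal M_\kappa$ for large $N$. Moreover, $S_{t,0}\mu_0^\psi-\nu_t^*-\delta_t$ is negligible. In particular, the mean voltage of $S_{t,0}\mu_0^\psi$ differs negligibly from $m(t)$.

Let $\nu^\psi$ be the nonlinear solution started from $\mu_0^\psi$, with mean voltage $m^\psi$. By fact (a),

$$|m^\psi(t)-m(t)|\le C\int_0^t|m^\psi-m|+O(N^{-1-c}).$$

Thus $m^\psi-m$ is uniformly negligible. Girsanov's theorem and Pinsker's inequality give $\|\nu_T^\psi-S_{T,0}\mu_0^\psi\|_{L^1}\le C\|m^\psi-m\|_\infty$. Therefore

$$\|\nu_T^\psi-\nu_T^*-\delta_T\|_{L^1}=O(N^{-1-c}).\tag{20}$$

All three functions in (20) are uniformly bounded, so the same difference is $o(\tau)$ in $L^2$.

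*Step 5) Fano's inequality.* By a volume argument, the unit ball of $\mathcal G$ contains $2^d$ points at mutual distance at least $1/2$. For $\psi\in\mathcal G$, integration by parts gives

$$\Big|\int\cos(2\xi_0v)\psi^2\Big|\le\xi_0^{-1}\|\psi\|\,\|\partial_v\psi\|=o(1)\|\psi\|^2.$$

Since $W$ is bounded on $[0,1]^2$, it follows that $\|e^{-W}\cos(\xi_0v)\psi\|\ge c\|\psi\|$. For $\eta$ small, (19) and (20) now show that the corresponding $2^d$ densities $\nu_T^\psi$ are $c\tau$-separated in $L^2$. The same is true of the densities $\mu_T^\psi$.

Let $\pi^\psi$ be $(\nu_T^*+\delta_T)_+$, normalised. By (20), samples of size $N$ from $\pi^\psi$ and from $\nu_T^\psi$ are at total variation distance $o(1)$. By (17) and (19),

$$\mathrm{KL}(\pi^\psi\,|\,\nu_T^*)\le\chi^2(\pi^\psi\,|\,\nu_T^*)\le C\int\frac{\delta_T^2}{\nu_T^*}+O(N^{-2})\le C\tau^2.$$

By Fano's inequality [16], any rule identifies $\psi$ among the $2^d$ candidates with average probability at most

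$$\frac{CN\tau^2+\log2}{d\log2}+o(1)=o(1).$$

Hence, for every estimator, there is a $\psi$ under which $\|\widehat\mu-\mu_T^\psi\|<c\tau/2$ has probability $o(1)$, uniformly in the estimator. By (3), the same holds under $\mathbb P^N$. Finally,

$$\tau^2\asymp\frac{\ell^{(1-\varepsilon)(4/3-\varepsilon)}}{N\log\ell}\gg\frac{\ell^{4/3-5\varepsilon}}N,$$

which proves (ii). ∎
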